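# Learning the value function faster than the model in the continuous case: sharp rates for reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How many observations of a deterministic system, with continuous state and time, are needed to learn its optimal value function? We show that polynomially fewer are needed than to learn the system itself, provided that the state keeps moving and the reinforcement is strongly concave in the control.

For Lipschitz data in dimension $d\ge3$, accuracy $\epsilon$ costs $\epsilon^{-d}$ exact observations on any deterministic mesh, adaptive or not. A randomly refined mesh needs only $\epsilon^{-(d-1/2)}$, up to logarithms. With noisy observations the exponent falls from $d+2$ to $d+3/2$. For data with two derivatives, the saving reaches a whole dimension.

We prove matching lower bounds in three settings: for all learners when the data have at least two derivatives, for passive learners with noisy observations at every smoothness, and for all reward-free learners in the Lipschitz case.

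## 1 INTRODUCTION

Munos (1996) proved that a reinforcement learning (RL) algorithm on a triangulation converges to the value function of a continuous control problem as the mesh is refined. That paper contrasts learning the value function with learning a model, and it ends on the obstacle of the number of values to be estimated. This raises a quantitative question: must the system be known to accuracy $\epsilon$ before its value function can be known to accuracy $\epsilon$?

The usual analyses bound the error on the value by the largest local error on the data (Munos 1996, 2000), so they cannot improve on the rate at which the model is learned. In discrete time, Chow and Tsitsiklis (1989) showed that deterministic algorithms need a full grid. Rust (1997) escaped this bound by random sampling, but his argument needs transition densities, and recent lower bounds for randomized algorithms hold with deterministic transitions (arXiv:2612.24076). In continuous time, the guarantees of Mou (2026) rest on ellipticity. Variable resolution (Munos and Moore 2002) and multilevel methods (Akian, Gaubert and Liu 2024) save work on favourable problems, such as those whose good trajectories lie in a thin tube.

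We obtain a saving in the worst case. It comes from a hypothesis that Munos introduced only to make trajectories leave their simplexes: the speed is bounded below. A moving state averages the errors that it meets, so independent centred errors partly cancel.

Without control this is a known effect. See Heinrich and Sindambiwe (1999) for parametric integrals, Daun and Heinrich (2014) for parametric differential equations, and Goldstein and Messer (1992) for undersmoothing in statistics. Our two estimators of the model follow these works. The new difficulty is that an optimizer steers towards favourable errors and so defeats the cancellation. Our main contribution is to find how much of it survives. For data of smoothness $\beta$, the answer is $\min(1,\beta/2)$ dimensions.

*Section 2* gives the formalism and the rates.

*Section 3* shows that near-optimal trajectories have little freedom over short times.

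*Section 4* gives the algorithm, whose error is bounded in appendix A.

*Section 5* states the lower bounds, which are proved in appendix B.

## 2 A CONTINUOUS FORMALISM FOR LEARNING FROM EXPERIMENTS

The state lives on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d\ge2$. Controls are measurable and take values in a compact convex subset $U$ of a Euclidean space. For $0<\gamma<1$ and $\lambda=\ln(1/\gamma)$, the dynamics and the value function are

$$\dot x=f(x,u),\qquad V(x)=\sup_{u(\cdot)}\int_0^\infty\gamma^t\,r(x(t),u(t))\,dt .$$

We write $(f,r)(x,u)=A(x)\phi(u)$, where $\phi$ is a known Lipschitz vector function and the matrix function $A$ is the unknown *model*. A typical case is $f=f_0(x)+\sum_iu_if_i(x)$ and $r=r_0(x)-|u|^2$, with $r_0$ and all the $f_i$ unknown. Fix $\beta\ge1$ and $L\ge1$.

**Hyp. 1 (Regularity)** *The derivatives of $A$ up to order $k=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $k$ are $(\beta-k)$-Hölder with constant $L$. The function $V$ is $L$-Lipschitz.*

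Thus $\beta=1$ means Lipschitz data. By Gronwall's lemma, $V$ is Lipschitz whenever $\lambda$ exceeds the Lipschitz constant of $f$ in $x$. We assume neither differentiability of $V$ nor uniqueness of optimal trajectories.

**Hyp. 2 (Motion)** *$|f(x,u)|\ge1/L$ for all $x$ and $u$.*

**Hyp. 3 (Curvature)** *$f$ is affine in $u$, and $r(x,u)+|u|^2/L$ is concave in $u$.*

An *exact experiment* at $x$ returns $A(x)$, which amounts to trying a fixed finite list of controls at $x$. A *noisy experiment* returns $A(x)$ plus a matrix of independent standard Gaussian variables.

A *learner* chooses its experiments, possibly at random and in view of earlier answers, and outputs a function $\hat V$. It has *accuracy* $\epsilon$ if, on every problem satisfying the hypotheses, $\sup|\hat V-V|\le\epsilon$ with probability at least $3/4$. Two special kinds of learner will appear.

- A *passive* learner uses any fixed list of states, or independent draws from any fixed distribution.
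- A *reward-free* learner (in the sense of Jin, Krishnamurthy, Simchowitz and Yu 2020) observes only the rows of $A$ that define $f$. It is given $r$ afterwards. With probability at least $3/4$, it must be accurate simultaneously for all $r$ such that Hyp. 1–3 hold.

For $0\le\omega\le1$, define

$$
\epsilon_\omega(N)=
\begin{cases}
\max\left\{N^{-\beta/(d-\omega)},\ N^{-(\beta+\omega/2)/d}\right\}&\text{for exact experiments,}\\[2pt]
N^{-\beta/(2\beta+d-\omega)}&\text{for noisy experiments.}
\end{cases}
$$

Up to logarithms, $\epsilon_0(N)$ is the classical optimal rate for learning $A$ from $N$ experiments (see Stone 1982 for the noisy case). Our rate for $V$ is $\epsilon_{\omega^*}(N)$, where

$$\boxed{\ \omega^*=\min(1,\beta/2)\ }$$

The positive constants $c,C$ depend only on $d,\beta,\gamma,L,U,\phi$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. The integer $N$ is always large.

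## 3 THEORETICAL STUDY OF NEAR-OPTIMAL TRAJECTORIES

To a spatial scale $s\in(0,1]$ we associate the duration

$$\ell=1/\lceil C_0\,s^{\omega^*-1}\rceil\asymp s^{1-\omega^*},\tag{1}$$

where $C_0$ is a large constant. An *arc* $(y,u)$ is a trajectory on $[0,\ell]$ together with its control. Its *gap* is

$$\Delta(y,u)=V(y(0))-\int_0^\ell\gamma^tr(y,u)\,dt-\gamma^\ell V(y(\ell)).$$

By the dynamic programming principle, gaps are nonnegative.

The set $f(y(0),U)$ is convex and at distance at least $1/L$ from the origin. So some unit vector $e$ satisfies $e\cdot f(y(0),u)\ge1/L$ for all $u$. For $C_0$ large, $e\cdot\dot y\ge1/(2L)$ along the whole arc. Therefore

$$\text{an arc spends time at most }C\rho\text{ in any ball of radius }\rho.\tag{2}$$

**Theorem 1 (Reference arcs)** *Under Hyp. 1–3, for each $s$ there is a family of at most $Cs^{-C}$ reference arcs with the following property. Every arc $(y,u)$ has a reference arc $(\bar y,\bar u)$ such that*

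$$|y(0)-\bar y(0)|\le Cs,\qquad\int_0^\ell|u-\bar u|\,dt\le C\left(s+\sqrt{\ell\,\Delta(y,u)}\right).\tag{3}$$

*If $\beta=1$, the family can be chosen independently of $r$.*

The proof is in section A.1. Reference arcs serve only in the analysis, and the learner does not need to know them.

## 4 LEARNING WITH AN OVER-REFINED MODEL

### 4.1 PRESENTATION

Set $\epsilon=\epsilon_{\omega^*}(N)$. We build a model at resolution $h\asymp\epsilon^{1/\beta}$, which is finer than $N$ experiments can resolve. Its bias is $O(\epsilon)$. Its pointwise fluctuations may be much larger, but they are centred.

Theorem 1 explains why the optimizer cannot exploit these fluctuations. During a time $\ell$, a good trajectory is confined to one of polynomially many tubes of width about $s$. Errors of scale $s$ average out along all these tubes at once.

### 4.2 THE ALGORITHM

**Noisy experiments.** Draw $X_1,\dots,X_N$ independently and uniformly, and let $Y_1,\dots,Y_N$ be the answers. Let $K$ be smooth and compactly supported, with integral $1$ and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. With $h=\epsilon^{1/\beta}$, set

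$$\hat A(x)=\frac1{Nh^d}\sum_{i=1}^NK\Big(\frac{x-X_i}h\Big)Y_i.\tag{4}$$

**Exact experiments.** Let $\chi$ be a smooth compactly supported function whose integer translates sum to $1$. For a dyadic step $s$ and a vertex $\xi$ of the grid of step $s$, let $p_{s,\xi}$ be the tensor polynomial interpolating $A$ on $\xi+s\{0,\dots,\lceil\beta\rceil\}^d$. Define the interpolant and its local corrections by

$$I_sA(x)=\sum_\xi\chi\Big(\frac{x-\xi}s\Big)p_{s,\xi}(x),\qquad D_{s,\xi}(x)=\chi\Big(\frac{x-\xi}s\Big)\,(I_sA-I_{2s}A)(x).$$

Each $D_{s,\xi}$ can be computed from at most $C$ experiments.

Choose dyadic $\delta$ and $h$ with $\delta^{-d}\le N<(\delta/2)^{-d}$ and $\epsilon\le h^\beta<2^\beta\epsilon$. For each dyadic $s$ with $h\le s<\delta$, select each vertex of the grid of step $s$ independently with probability $Ns^d$. Set

$$\hat A=I_\delta A+\sum_{h\le s<\delta}\ \frac1{Ns^d}\sum_{\xi\text{ selected}}D_{s,\xi}.\tag{5}$$

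**Output.** In both cases, return the value function $\hat V$ of the model $\hat A$. The associated *policy* works as follows. At each integer time it observes the state, computes an $\epsilon$-optimal control for $\hat A$ from that state, and applies it for one unit of time.

**Theorem 2 (Error of the algorithm)** *Suppose that Hyp. 1–3 hold. With probability at least $1-1/N$, the algorithm uses $N$ noisy experiments or at most $CN\ln N$ exact ones, and*

$$\sup_x|\hat V(x)-V(x)|\le C\,\epsilon_{\omega^*}(N)\ln^4N .$$

*The loss of the policy on the true system obeys the same bound, from every initial state.*

*If $\beta=1$, and only $f$ is estimated while $r$ is given, these bounds hold simultaneously for all $r$ such that Hyp. 1–3 hold.*

**Remark 1:** Up to logarithms, the numbers of experiments for accuracy $\epsilon$ compare as follows.

| | model | value function |
|---|---|---|
| $\beta=1$, exact | $\epsilon^{-d}$ | $\epsilon^{-(d-1/2)}$ if $d\ge3$, and $\epsilon^{-8/5}$ if $d=2$ |
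| $\beta=1$, noisy | $\epsilon^{-(d+2)}$ | $\epsilon^{-(d+3/2)}$ |
| $\beta\ge2$, exact | $\epsilon^{-d/\beta}$ | $\max\{\epsilon^{-(d-1)/\beta},\epsilon^{-d/(\beta+1/2)}\}$ |
| $\beta\ge2$, noisy | $\epsilon^{-2-d/\beta}$ | $\epsilon^{-2-(d-1)/\beta}$ |

**Remark 2:** We count experiments, not arithmetic operations. The model $\hat A$ is smooth, so a convergent scheme (Kushner and Dupuis 1992) computes $\hat V$ to any precision without further experiments. The proof does not require $\hat A$ to satisfy Hyp. 1–3.

## 5 LOWER BOUNDS

In this section $U$ is the unit ball of $\mathbb R^{d-1}$, $\phi(u)=(1,u,|u|^2)$, and $L$ is large enough in terms of $d,\beta,\gamma$. We consider learners that make at most $N$ experiments and have accuracy $\epsilon$.

**Theorem 3 (Optimality)**

1. *Every learner, with exact or noisy experiments, has $\epsilon\ge c\,\epsilon_1(N)$.*
2. *If $1\le\beta<2$, every passive learner with noisy experiments has $\epsilon\ge c\,\epsilon_{\beta/2}(N\ln^2N)$.*
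3. *If $\beta=1$, every reward-free learner, with exact or noisy experiments, has $\epsilon\ge c\,\epsilon_{1/2}(N)$.*

So Theorem 2 is optimal up to logarithms for all learners when $\beta\ge2$, for noisy passive learners at every $\beta$, and for all reward-free learners when $\beta=1$.

Part 1 uses systems in which the control has no effect. Hence for $\beta\ge2$, learning the optimal value is no harder in the worst case than evaluating an uncontrolled system. By part 2, this fails for noisy passive learners as soon as $\beta<2$.

The next result shows that randomness, motion and curvature each play a necessary role.

**Theorem 4 (Cases without a saving)**

1. *A deterministic learner with exact experiments has $\epsilon\ge c\,\epsilon_0(N)$, even if it is adaptive.*
2. *If Hyp. 2 is dropped, every learner has $\epsilon\ge c\,\epsilon_0(N)$.*
3. *If Hyp. 3 only requires $r$ to be concave in $u$, every passive learner with noisy experiments has $\epsilon\ge c\,\epsilon_0(N\ln^2N)$.*

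## 6 CONCLUSION

In continuous time, the optimal value function and a near-optimal policy can be learned at a better polynomial rate than the model. Motion averages errors, optimization selects them, and the two effects balance on tubes of width $s$ and length $s^{1-\omega^*}$.

One case is not settled. For $1\le\beta<2$, a single reinforcement function and unrestricted adaptive experiments, we know only that the optimal rate lies between $\epsilon_1$ and $\epsilon_{\beta/2}$, up to logarithms. We have also not treated exit boundaries, data collected along a single trajectory, or the cost of computing $\hat V$.

## A APPENDIX: ERROR OF THE ALGORITHM

In this appendix $\omega=\omega^*$ and $\epsilon=\epsilon_{\omega^*}(N)$. Section A.1 constructs the reference arcs. Section A.2 bounds the random error along them. Section A.3 transfers this bound to the trajectories of the model, and section A.4 concludes.

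### A.1 PROOF OF THEOREM 1

#### A.1.1 The general family

Lift each arc to $\mathbb R^d$ with $y(0)\in[0,1)^d$. Put two arcs in the same class if their initial points lie in the same cell of the grid of step $s^2$, and so do their final points. There are at most $Cs^{-4d}$ nonempty classes. In each, choose as reference an arc whose gap is within $s^2$ of the infimum over the class.

Let $(y,u)$ have gap $\Delta$, and let $(\bar y,\bar u)$ be the reference of its class. The gap of the reference is at most $\Delta+s^2$. Put $a=\int_0^\ell|u-\bar u|$. Gronwall's lemma gives

$$\rho:=\sup|y-\bar y|\le C(s^2+a).$$

Let $m=(y+\bar y)/2$, $w=(u+\bar u)/2$ and $F=(f,r)$. We have the identity

$$
\begin{aligned}
&F(m,u)+F(m,\bar u)-F(y,u)-F(\bar y,\bar u)\\
&\qquad=\big(2A(m)-A(y)-A(\bar y)\big)\phi(u)+\big(A(m)-A(\bar y)\big)\big(\phi(\bar u)-\phi(u)\big).
\end{aligned}
$$

Since $2\omega=\min(\beta,2)$, the integral of its norm over $[0,\ell]$ is at most $Cq$, where

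$$q=\ell\rho^{2\omega}+\rho a\le C\,(s^2+\ell a^{2\omega}+a^2).$$

As $f$ is affine in $u$, it follows that $\int_0^\ell|\dot m-f(m,w)|\le Cq$. So the trajectory $z$ issued from $m(0)$ with control $w$ stays within $Cq$ of $m$.

Hyp. 3 gives
$$r(m,w)\ge\tfrac12\big(r(m,u)+r(m,\bar u)\big)+c|u-\bar u|^2,$$
and Cauchy–Schwarz gives $\int_0^\ell|u-\bar u|^2\ge a^2/\ell$. Thus the reinforcement collected by $(z,w)$ exceeds the mean of those collected by the two arcs by at least $ca^2/\ell-Cq$.

At times $0$ and $\ell$, the three arcs are within $C(s^2+q)$ of each other. Since $V$ is Lipschitz,

$$0\le\Delta(z,w)\le\Delta+C\,(s^2+\ell a^{2\omega}+a^2)-c\,a^2/\ell .\tag{6}$$

These constants do not depend on $C_0$. If $a\le s$, then (3) holds. If $a>s$, then (1) gives

$$\ell a^{2\omega}+a^2=\frac{a^2}\ell\left(\ell^2a^{2\omega-2}+\ell\right)\le\frac2{C_0}\,\frac{a^2}\ell .$$

For $C_0$ large, these terms are absorbed in (6). We obtain $a^2\le C\ell(\Delta+s^2)$, which proves (3).

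#### A.1.2 A family independent of $r$ when $\beta=1$

Here $\ell^2\asymp s$. Given an arc $(y,u)$ with gap $\Delta$, let $v\in U$ be the mean of $u$, and put $a=\int_0^\ell|u-v|$. Let $z$ be the trajectory from $x=y(0)$ with constant control $v$. Then $|y-z|\le Ca$ and $|z-x|\le C\ell$. Hence, at each time,

$$F(y,u)-F(z,v)=F(x,u)-F(x,v)+O\big(a+\ell|u-v|\big).$$

The integral of $f(x,u)-f(x,v)$ vanishes, so $|y(\ell)-z(\ell)|\le C\ell a$. By Hyp. 3 and Jensen's inequality, the integral of $r(x,v)-r(x,u)$ is at least $ca^2/\ell$. Inserting the discount changes it by at most $C\ell a$. Therefore

$$0\le\Delta(z,v)\le\Delta+C\ell a-ca^2/\ell ,$$

which gives $a\le C(\ell^2+\sqrt{\ell\Delta})$. We may therefore take as references the arcs that start in an $s$-net of $\mathbb T^d$ and use a constant control from an $s$-net of $U$. ∎

### A.2 THE RANDOM ERROR ALONG REFERENCE ARCS

Write

$$\hat A-A=(\mathbb E\hat A-A)+\sum_sZ_s .$$

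For (4) there is a single scale $s=h$, with $Z_h=\hat A-\mathbb E\hat A$. For (5), $Z_s$ is the centred contribution of level $s$, and $\mathbb E\hat A=I_hA$. There are at most $C\ln N$ scales.

In both cases Taylor's formula gives $|\mathbb E\hat A-A|\le Ch^\beta\le C\epsilon$. The operators $I_s$ reproduce polynomials of degree less than $\beta$. Subtracting the Taylor polynomial of $A$ at $\xi$ therefore shows that the derivatives of $D_{s,\xi}$ of order $k\le2$ are $O(s^{\beta-k})$.

Put $\alpha_s=1$ in the noisy case and $\alpha_s=s^\beta$ in the exact case. Put also $n_s=Ns^{d-\omega}\asymp Ns^{d-1}\ell$. At every scale used,

$$n_s\ge1,\qquad\alpha_s/\sqrt{n_s}\le C\epsilon,\qquad s^{-\omega}\le\epsilon^{-1/2}.\tag{7}$$

The last inequality follows from $s\ge h$, $\omega\le\beta/2$ and $h^\beta\ge\epsilon$. In the noisy case, the first two follow from $n_h=\epsilon^{-2}$. In the exact case, $h^\beta\ge N^{-\beta/(d-\omega)}$ gives the first. For the second, $\alpha_s/\sqrt{n_s}$ is a monotone function of $s$. It is at most $h^\beta$ at $s=h$, and it equals $N^{-(\beta+\omega/2)/d}$ at $s=N^{-1/d}$.

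For a reference arc $(\bar y,\bar u)$ of scale $s$, define

$$\Gamma(t,z)=\int_0^tZ_s\big(\bar y(t')+z\big)\,\phi(\bar u(t'))\,dt',\qquad t\in[0,\ell],\ z\in\mathbb T^d .$$

**Lemma.** *With probability at least $1-1/(2N)$, for all scales and all reference arcs,*

$$\sup_{t,z}\big(|\Gamma|+s|\nabla_z\Gamma|\big)\le C\ell\,\epsilon\ln N,\qquad\sup|Z_s|\le Cs^{-\omega}\epsilon\ln N.\tag{8}$$

*Proof.* We use Bernstein's inequality in the following form. Suppose that independent variables $T_i$ satisfy $\sum_i\mathbb E|T_i|^k\le k!\,v\,b^{k-2}$ for all $k\ge2$. Then, for any fixed $p$,
$$\Big|\sum_i(T_i-\mathbb ET_i)\Big|\le C_p(\sqrt v+b)\ln N$$
outside an event of probability $N^{-p}$.

Fix a scale, an arc, $t$ and $z$, and argue entry by entry.

In the noisy case, $\Gamma(t,z)$ is the centred sum of the terms $N^{-1}Y_i\,k(X_i)$, where

$$k(x)=s^{-d}\int_0^tK\Big(\frac{\bar y+z-x}s\Big)\phi(\bar u)\,dt'.$$

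By (2), $|k|\le Cs^{1-d}$. By Fubini's theorem, $\int|k|\,dx\le C\ell$. Given $X_i$, the matrix $Y_i$ is Gaussian with bounded mean.

In the exact case, let $k_\xi=\int_0^tD_{s,\xi}(\bar y+z)\phi(\bar u)\,dt'$. The summands equal $k_\xi/(Ns^d)$ with probability $Ns^d$, and $0$ otherwise. By (2), $|k_\xi|\le Cs^{\beta+1}$. The supports have bounded overlap, so $\sum_\xi|k_\xi|\le Cs^\beta\ell$.

In both cases we may take

$$v=\frac{C\alpha_s^2\,\ell}{Ns^{d-1}}\asymp\frac{(\alpha_s\ell)^2}{n_s},\qquad b=\frac{C\alpha_s}{Ns^{d-1}}\asymp\frac{\alpha_s\ell}{n_s}.$$

By (7), $\sqrt v+b\le C\ell\epsilon$. The same computation applies to $s\nabla_z\Gamma$.

For the value of $Z_s$ at a point, we may take $v=C\alpha_s^2/(Ns^d)$ and $b=C\alpha_s/(Ns^d)$. Since $Ns^d=n_ss^\omega$, this gives $\sqrt v+b\le Cs^{-\omega}\epsilon$.

Finally, all these functions are $N^C$-Lipschitz in their arguments. In the noisy case this holds on the event $\max|Y_i|\le N$, whose complement has negligible probability. There are at most $N^C$ reference arcs. A union bound over the arcs and over a net of polynomial size proves (8). ∎

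From now on we assume (8). For any absolutely continuous $z(\cdot)$, the chain rule gives

$$\int_0^tZ_s(\bar y+z)\,\phi(\bar u)\,dt'=\Gamma(t,z(t))-\int_0^t\nabla_z\Gamma(t',z(t'))\,\dot z(t')\,dt'.$$

This is an elementary case of averaging along a curve, as used by Catellier and Gubinelli (2016). Hence, for $t\le\ell$,

$$\Big|\int_0^tZ_s(\bar y+z)\,\phi(\bar u)\,dt'\Big|\le C\ell\,\epsilon\ln N\,\Big(1+\frac1s\int_0^\ell|\dot z|\Big).\tag{9}$$

This bound holds even when $z(\cdot)$ depends on the data. By (7) and (8), we also have

$$\eta:=\sup|\hat A-A|\le C\sqrt\epsilon\,\ln^2N.\tag{10}$$

### A.3 THE ERROR ALONG A TRAJECTORY OF THE MODEL

Fix an initial state $x$ and any control $u$ on $[0,1]$. Let $y$ be the true trajectory and $\hat y$ the trajectory of the model. Put

$$J=\int_0^1\gamma^tr(y,u)\,dt+\gamma V(y(1)),\qquad\hat J=\int_0^1\gamma^t\hat r(\hat y,u)\,dt+\gamma V(\hat y(1)).$$

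Both expressions use the true $V$ at the final time. Let

$$\Delta=V(x)-J\ge0,\qquad e=\sup_{t\le1}\Big|\int_0^t(\hat A-A)(\hat y)\,\phi(u)\,dt'\Big|\le C\eta .$$

Gronwall's lemma, applied with the Lipschitz constant of the true $f$, gives $|\hat y-y|\le Ce$. Using an integration by parts for the discount, we deduce

$$|\hat J-J|\le Ce,\qquad\Big|\frac d{dt}(\hat y-y)\Big|\le C\eta.\tag{11}$$

We now bound $e$. Fix a scale $s$, and cut $[0,1]$ into $1/\ell$ intervals of length $\ell$. The corresponding arcs of $(y,u)$ have gaps $\Delta_j$ with $\sum_j\gamma^{j\ell}\Delta_j=\Delta$, so $\sum_j\Delta_j\le\Delta/\gamma$.

Let $(y_j,u_j)$ be the reference of the $j$-th arc, and let $a_j$ be the integral of $|u-u_j|$ over the $j$-th interval. By (3) and Cauchy–Schwarz,

$$\sum_ja_j\le C\big(s/\ell+\sqrt\Delta\big)\le C\big(s^\omega+\sqrt\Delta\big).\tag{12}$$

Consider the integral of $Z_s(\hat y)\phi(u)$ over the $j$-th interval, or over an initial part of it. By (8), replacing $u$ by $u_j$ changes it by at most $Cs^{-\omega}a_j\,\epsilon\ln N$.

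Next write $\hat y=y_j+z_j$. By (3), (11) and Gronwall's lemma, the variation of $z_j$ over the interval is at most $C(\ell\eta+s+a_j)$. We apply (9) and use $\ell/s\asymp s^{-\omega}$. The integral is then at most

$$C\epsilon\ln N\,\big(\ell+s^{-\omega}(\ell\eta+a_j)\big).$$

Summing over $j$ and using (12), we get for every $t\le1$

$$\Big|\int_0^tZ_s(\hat y)\phi(u)\,dt'\Big|\le C\epsilon\ln N\,\Big(1+s^{-\omega}\big(\eta+\sqrt\Delta\big)\Big).$$

Now use (7) and (10), sum over the scales, and add the bias. This gives

$$e\le C\epsilon\ln^4N+C\sqrt{\epsilon\Delta}\,\ln^2N .$$

By (11) and Young's inequality, for all $x$ and all controls,

$$|\hat J-J|\le E+\Delta/2,\qquad\text{where }E=C\epsilon\ln^4N.\tag{13}$$

### A.4 PROOF OF THEOREM 2

Inequality (13) reads

$$V(x)-\tfrac32\Delta-E\ \le\ \hat J\ \le\ V(x)-\tfrac12\Delta+E .\tag{14}$$

The infimum of $\Delta$ over controls is $0$. So $|\sup_u\hat J-V(x)|\le E$. In other words, the unit-time Bellman operator of the model moves $V$ by at most $E$. This operator is a $\gamma$-contraction with fixed point $\hat V$. Therefore

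$$\sup|\hat V-V|\le E/(1-\gamma).$$

A control that is $\epsilon$-optimal for the model satisfies $\hat J\ge\hat V(x)-\epsilon-\sup|\hat V-V|$. By (14), its true gap over one unit of time is at most $CE$. Summing the discounted gaps over successive periods bounds the loss of the policy by $CE/(1-\gamma)$.

In the exact case, each level selects $N$ vertices on average. By Chernoff's inequality, the number of experiments is at most $CN\ln N$ with probability at least $1-1/(2N)$.

Finally, let $\beta=1$ and suppose that $r$ is given. The row of $\hat A-A$ corresponding to $r$ is then zero. With the reference arcs of section A.1.2, the event (8) does not depend on $r$. Everything after (8) is deterministic, so the conclusions hold for all $r$ at once. ∎

## B APPENDIX: THE LOWER BOUNDS

Write $x=(\theta,y)\in\mathbb T\times\mathbb T^{d-1}$. A *bump* is a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ at its centre and vanishing near the boundary of its domain. The scale $s$ is small, and $1/(4s)$ is an integer.

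A function whose derivatives of each order $k\le\lceil\beta\rceil$ are $O(s^{\beta-k})$ has bounded $\beta$-Hölder norm. In all the examples below, $f$ is constant in $x$ or has Lipschitz constant below $\lambda/2$. So Hyp. 1 holds for $L$ large.

We use Pinsker's and Fano's inequalities and the Varshamov–Gilbert bound (see Tsybakov 2009). We also use the following consequence of Erdős (1945): for large $q$, a sum of at least $q$ independent random signs, with weights at least $w$, falls in any given interval of length $cw\sqrt q$ with probability at most $1/2$.

### B.1 UNCONTROLLED SYSTEMS

The arguments of this section are classical (compare Heinrich and Sindambiwe 1999). Take $f=(1,0)$ and $r=g(x)-|u|^2$. Then

$$V(\theta,y)=\int_0^\infty\gamma^tg(\theta+t,y)\,dt.$$

**Theorem 3, part 1.** Choose $M\asymp s^{1-d}$ disjoint tubes of radius $s$ parallel to the $\theta$-axis. When $g=0$, one of them receives at most $N/M$ experiments in expectation. Compare $g=0$ with $s^\beta$ times a bump in $y$ on that tube. The two value functions differ by $s^\beta/\lambda$.

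With exact experiments, the two laws of the data are at total variation distance at most $N/M$. With noisy experiments, their Kullback–Leibler divergence is at most $s^{2\beta}N/M$. The total variation distance is therefore below $1/2$ for $s=cN^{-1/(d-1)}$ in the first case, and for $s=cN^{-1/(2\beta+d-1)}$ in the second. For these values of $s$, we get $\epsilon\ge cs^\beta$.

It remains to obtain the second term of the exact rate. Cut the torus into cubes of side $s\asymp N^{-1/d}$, with $s^{-d}\ge2N$. Let $g$ be a sum of bumps of heights $\pm s^\beta$, one in each cube, with independent uniform signs.

After the experiments, some row of cubes parallel to the $\theta$-axis is at least half untouched. Conditionally on the data and on the learner's coins, the untouched signs are still independent and uniform. At a point on the axis of this row, $V$ contains at least $1/(2s)$ of them, with weights $\asymp s^{\beta+1}$. Hence $\epsilon\ge cs^{\beta+1/2}$.

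**Theorem 4, part 1.** Use the same cubes, and run the deterministic learner on $g=0$. Then put a bump of height $s^\beta$ in every untouched cube. The answers do not change, whereas $\int V=\lambda^{-1}\int g\ge cs^\beta$.

**Theorem 4, part 2.** Take $f=0$, so that $V=g/\lambda$. Repeat the tube argument with $M=s^{-d}$ cubes in place of the tubes. ∎

### B.2 A HIDDEN WINDING TUBE

We prove part 2 of Theorem 3 and part 3 of Theorem 4 together. Take $f=(1,u)$. For the first statement, let $r=g-|u|^2$ and $\omega=\beta/2$. For the second, let $r=g$ and $\omega=0$. In both cases $g=0$ gives $V=0$.

We hide a reinforcement along a random path. The path adapts the unpredictable walks of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). Their use in a detection lower bound is due to Arias-Castro, Candès, Helgason and Zeitouni (2008).

#### B.2.1 The path

Let $n=2^m$ lie in $(s^{\omega-1}/2,\,s^{\omega-1}]$, and put $\ell=1/n$. Let $b$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Let $e_1$ be the first basis vector of $\mathbb R^{d-1}$. Define the periodic path

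$$P(\theta)=y_0+\frac{c_1s^\omega}m\sum_{j=3}^m\ \sum_{i\in\mathbb Z}2^{-j}\,\zeta_{j,\,i\bmod2^j}\ b(2^j\theta-i)\ e_1 .$$

Here $y_0$ is uniform on $\mathbb T^{d-1}$, the $\zeta_{j,i}$ are uniform on $[-1,1]$, and all are independent. For a small constant $c_1$, we have $|P'|\le Cc_1s^\omega\le1$. Also $|P^{(k)}|\le Cs^{1-k}$ for $k\le\lceil\beta\rceil$.

#### B.2.2 The reinforcement

Let $\nu$ be the sampling distribution, or the empirical distribution of the fixed list of states. Cut the torus into $M\asymp s^{\omega-d}$ blocks of length $\ell$ in $\theta$ and side $s$ in $y$. Call a block *forbidden* if its $\nu$-mass exceeds $100\cdot3^d/M$, or if it lies in $\theta\in[1/2,1]$.

Let $\mu$ be a smooth function with values in $[0,1]$ and derivatives of order $k$ in $O(s^{-k})$. We take it equal to $0$ on forbidden blocks and to $1$ on blocks that touch no forbidden block. With $\Psi$ a bump on the unit ball, set

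$$g_P(\theta,y)=s^\beta\,\mu(\theta,y)\,\Psi\Big(\frac{y-P(\theta)}s\Big).$$

The part of $\{0\le\theta\le1/2\}$ where $\mu<1$ has volume at most $0.02$. Since $y_0$ is uniform, Markov's inequality gives $\int_0^1\mu(\theta,P(\theta))\,d\theta\ge1/4$ with probability at least $0.92$.

Following $P$ costs $|P'|^2\le Cc_1^2s^\beta$ per unit time for the first choice of $r$, and nothing for the second. For $c_1$ small, we conclude that

$$V(0,P(0))\ge c_2s^\beta\quad\text{with probability at least }0.92.\tag{15}$$

#### B.2.3 The overlap of two paths

Let $\tilde P$ be an independent copy of $P$. Let $Z$ count the indices $0\le i<n/2$ for which $P(i\ell)$ and $\tilde P(i\ell)$ are within $Cs$ of each other. We call this a *meeting* at $i$.

Over a length $\ell$, each path moves by at most $Cs$, and its tube meets at most $C$ blocks. Since forbidden blocks do not contribute,

$$2N\int g_Pg_{\tilde P}\,d\nu\le\tau Z,\qquad\text{where }\tau=CNs^{2\beta+d-\omega}.\tag{16}$$

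Let $-1\le i'<i<n/2$ with $i-i'\ge4$. Choose $j\in[3,m]$ such that $2^{-j}$ lies between $(i-i')\ell/8$ and $(i-i')\ell/4$. One of the periodic functions built from $b$ at level $j$ equals $1$ at $i\ell$ and vanishes on $[0,i'\ell]$.

Condition on everything except the coefficient of that function. The meetings up to $i'$ are then determined. Meanwhile $P(i\ell)$ is uniform on a segment of length $\asymp s(i-i')/m$. So the conditional probability of a meeting at $i$ is at most $Cm/(i-i')$. This bound is trivial when $i-i'<4$.

Consequently, with $i_0=-1$, meetings occur at all of $i_1<\dots<i_k$ with probability at most $\prod_{l=1}^kCm/(i_l-i_{l-1})$. Write $e^{\tau Z}$ as the product over $i$ of $1+(e^\tau-1)\mathbf 1_{\text{meeting at }i}$, and expand. For $\tau\le c/m^2$, this gives

$$\mathbb E\,e^{\tau Z}\le\sum_{k\ge0}(C\tau m^2)^k\le1.01.\tag{17}$$

#### B.2.4 End of the proof

Let $\Lambda_P$ be the likelihood ratio of the data under $g_P$ with respect to $g=0$. For a fixed list of states,
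$$\mathbb E_0\,\Lambda_P\Lambda_{\tilde P}=\exp\Big(N\int g_Pg_{\tilde P}\,d\nu\Big).$$
For independent draws, this expectation equals $\big(\int e^{g_Pg_{\tilde P}}d\nu\big)^N$. By (16), both quantities are at most $e^{\tau Z}$.

Choose $s=c\,(N\ln^2N)^{-1/(2\beta+d-\omega)}$, so that (17) applies. The mixture over $P$ then has $\chi^2$-divergence at most $0.01$ from the law under $g=0$. Their total variation distance is at most $0.05$.

Suppose that $\epsilon<c_2s^\beta/2$. Under $g=0$, the event $\sup|\hat V|>\epsilon$ has probability at most $1/4$. Under the mixture, by (15), it has probability at least $0.92\times3/4=0.69$. This is a contradiction. ∎

### B.3 REWARD-FREE LEARNERS

We prove part 3 of Theorem 3, so $\beta=1$.

#### B.3.1 Values reveal integrals of the dynamics

Take $f=(1,u)/(1+\psi(x))$. The unknown function $\psi$ is supported in $0<\theta<1/2$. Its size and its Lipschitz constant are at most a small constant $\kappa$.

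Let $g_0$ be a bump on $1/2<\theta<1$. For a periodic path $P$ with $|P'|\le1$ and $|P''|\le C$, define

$$r_P=g_0(\theta)-|u-P'(\theta)|^2-\operatorname{dist}(y,P(\theta)),\qquad\tau_P=\int_0^1\psi(\theta,P(\theta))\,d\theta .$$

Hyp. 1–3 hold for $(f,r_P)$. We claim that

$$V(0,P(0))=W(\tau_P),\quad\text{where }W(\tau)=\frac{a_0\gamma^\tau}{1-\gamma^{1+\tau}}\ \text{ and }\ a_0=\int_{1/2}^1\gamma^\theta g_0\,d\theta.\tag{18}$$

Along any trajectory, $dt=(1+\psi)\,d\theta$ and $dy/d\theta=u$. So following $P$ earns exactly $W(\tau_P)$.

Conversely, consider one turn in $\theta$ of an arbitrary trajectory. Let $\tau$ and $z$ be the integrals of $\psi$ and of $\operatorname{dist}(y,P)$ with respect to $\theta$ over this turn. The turn lasts $1+\tau$ and earns at most $a_0\gamma^\tau-cz$. Moreover $|\tau-\tau_P|\le\kappa z$. For $\kappa$ small, it follows that

$$a_0\gamma^\tau-cz+\gamma^{1+\tau}W(\tau_P)\le W(\tau_P).$$

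Iterating over the turns proves (18). Note that $|W'|\ge c$ on the relevant range.

#### B.3.2 Blocks

Put $\ell=\sqrt s$. In $(\ell,1/2-\ell)$, choose $n\asymp1/\ell$ intervals $J_i$ of length $\ell$, separated by spaces of length $\ell$. Let $y_k$ run over the grid of step $4s$ in $\mathbb T^{d-1}$.

The *block* $(k,i)$ is the product of $J_i$ with the ball of radius $s$ about $y_k$. There are $M\asymp s^{1/2-d}$ blocks. We take $\psi$ supported in their union, and put $w_{ki}=\int_{J_i}\psi(\theta,y_k)\,d\theta$.

Fix $k$ and any set $I$ of indices. There is an admissible path equal to $y_k$ on $J_i$ for $i\in I$, and to $y_k+2se_1$ on the other intervals. Indeed, moving by $2s$ within a length $\ell$ requires a second derivative of order $s/\ell^2=1$. For this path, $\tau_P=\sum_{i\in I}w_{ki}$.

Suppose that one output of the learner is accurate for both $\psi$ and $\psi'$. Apply (18), taking for $I$ the set where $w_{ki}-w'_{ki}$ is positive, and then the set where it is negative. We obtain

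$$\sum_i|w_{ki}-w'_{ki}|\le C\epsilon\qquad\text{for every }k.\tag{19}$$

#### B.3.3 One sign in each block

Put a bump of height $\pm c\kappa s$ on each block, so that $|w_{ki}|\asymp s\ell$. By the Varshamov–Gilbert bound, there are $2^{cM}$ sign patterns that differ pairwise on at least $M/4$ blocks. For any two of them, the left side of (19) is at least $cs$ for some $k$. So if $\epsilon$ is below a small multiple of $s$, the learner identifies the pattern with probability at least $3/4$.

An exact experiment has at most two possible answers on this family. For fixed coins there are at most $2^N$ transcripts, which forces $N\ge cM$. Choosing $s=cN^{-1/(d-1/2)}$ violates this, so $\epsilon\ge cN^{-1/(d-1/2)}$.

A noisy experiment adds at most $Cs^2$ to the divergence from the law under $\psi=0$. Fano's inequality forces $Ns^2\ge cM$. In the same way, $\epsilon\ge cN^{-1/(d+3/2)}$.

#### B.3.4 Many signs in each block

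It remains to prove $\epsilon\ge cN^{-5/(4d)}$ for exact experiments. Cut each block along $\theta$ into $q\asymp\ell/s$ cells. Put a bump of height $\pm c\kappa s$ on each cell, with independent uniform signs. Choose $s\asymp N^{-1/d}$ with $N\le Mq/4$. After the experiments, at least half of the blocks have at least half of their cells untouched.

Define $\psi'$ by drawing all the untouched signs again. The pair formed by $\psi'$ and the transcript has the same law as the pair formed by $\psi$ and the transcript. So the output is accurate for both with probability at least $1/2$.

Now condition on $\psi$ and the transcript. Each of the blocks just described satisfies $|w_{ki}-w'_{ki}|\ge cs^2\sqrt q$ with probability at least $1/2$, independently of the others. With probability tending to $1$, this holds for at least $M/8$ blocks, and hence for at least $n/8$ blocks sharing the same $k$. Then (19) gives

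$$\epsilon\ge c\,n\,s^2\sqrt q\asymp s^{5/4}\asymp N^{-5/(4d)}.\qquad∎$$
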